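\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Sharp Threshold for the Sparse K-means Algorithm\\ in Ultra-High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consistency theory for sparse K-means concerns the global optimizer of its criterion. We analyze the alternating algorithm that computes it in practice. Take a symmetric two-component Gaussian mixture with means $\pm\mu$, $p\ge n^{10}$ features and $\log p=o(n)$, and suppose that $\mu$ has at most $p^{2/3}$ nonzero entries, of bounded size. If $\limsup n|\mu|^4/p<1$, then $p^{o(1)}$ iterations do no better than random guessing. This holds for every tuning parameter and every start based on pairwise distances. The constant $1$ is sharp: above it, a spectral start and exact clustering steps recover the clusters, for equal effect sizes bounded away from zero and a suitable tuning parameter. This is also the threshold of methods that ignore sparsity. With such effects, the global optimizer needs only a growing number of informative features. Under stronger conditions on the signal, we also prove failure for mixtures with any fixed number of components. For a fixed two-component signal, tuning parameter and number of iterations, failure already occurs when $p\ge n^{2+\epsilon}$.

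\medskip\noindent
{\bf Keywords:} alternating maximization; feature selection; Gaussian mixture; phase transition; sparse K-means clustering.
\end{abstract}

\section{Introduction}

When most features are noise, the distances used by K-means say little about the clusters. Witten and Tibshirani (2010) therefore proposed to learn feature weights together with the partition $C=\{C^1,\dots,C^K\}$ by solving
\begin{equation}\label{wt}
\begin{aligned}
\max_{w,\,C}\quad&\sum_{j=1}^p w_j\Big(\frac1n\sum_{i,i'}(X_{ij}-X_{i'j})^2-\sum_{k=1}^K\frac1{|C^k|}\sum_{i,i'\in C^k}(X_{ij}-X_{i'j})^2\Big)\\
\text{s.t.}\quad&|w|_2\le1,\quad |w|_1\le s,\quad w\ge0 .
\end{aligned}
\end{equation}
Their algorithm begins with ordinary K-means and then alternates between the weights and the partition. The premise is that reweighting will uncover clusters that ordinary K-means misses.

Little is known about whether it does. Kim and Lim (2025) study the global optimizer of \eqref{wt} and state its risk consistency, for bounded features, when $\log p=o(n)$. They caution that optimization may become harder as $p$ grows. Chang et al.\ (2018) prove feature selection consistency for an $\ell_0$ variant when $p$ is at most of order $n$ times the total signal. Zhang et al.\ (2020) prove consistency of another variant assuming that the right features are eventually selected. The statistical and computational limits of sparse clustering are well studied (Azizyan et al., 2013; Jin et al., 2017; L\"offler et al., 2022), but for other procedures.

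In this paper we locate the threshold of the algorithm itself when $p\ge n^{10}$. Suppose that two symmetric Gaussian clusters differ in $r\le p^{2/3}$ features, each with unit effect size, and that $\log p=o(n)$. The global optimizer is consistent as soon as $r\to\infty$. The algorithm, started from any function of the pairwise distances, needs $r$ to be at least $\sqrt{p/n}$, and the leading constant is sharp. This is the threshold for clustering with no sparsity at all (Banks et al., 2018). In this regime, reweighting can improve a start that is already informative, but it does not rescue one that is not.

The closest earlier results concern other iterations. Message passing and general first-order methods for sparse principal components can stall at the spectral threshold (Lesieur et al., 2015; Celentano et al., 2020). Silva-S\'anchez and Lederman (2025) show that almost every partition can be a fixed point of Lloyd's iteration in high dimension. These results do not apply to \eqref{wt}, where each clustering step may solve a combinatorial problem exactly on adaptively selected features.

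The natural proof is to delete the informative features and show that the algorithm never asks for them. The obstacle is that the first partition depends on those features, and later steps combine it with the very noise that concealed them. Our main tool is a decoupling lemma. It shows that, for small $s$, the later partitions behave as if they had been computed from a fresh noise matrix. For large $s$ we show instead that the weights lock the first partition in place. The sharp constant comes from a covariance bound for the Sherrington--Kirkpatrick model due to El Alaoui and Gaitonde (2024).

Section~\ref{main} states the results, Section~\ref{disc} discusses their limits, and the Appendix contains the proofs.

\section{Main results}\label{main}

\subsection{Notations and Assumptions}

The data form an $n\times p$ matrix $X$ with columns $x_j$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. All partitions have $K$ nonempty cells. Let $P_C$ be the orthogonal projection onto the vectors that are constant on the cells of $C$, and put
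\[
\Pi_C=P_C-\one\one^\top/n,\qquad b_j(C)=|\Pi_Cx_j|^2,\qquad G_w=\sum_jw_jx_jx_j^\top,\qquad G=XX^\top .
\]
We call $b_j(C)$ the score of feature $j$. The objective in \eqref{wt} equals $2\sum_jw_jb_j(C)=2\tr(\Pi_CG_w)$.

The algorithm produces $C_1,w_1,\dots,C_T,w_T$ as follows.
\begin{itemize}
\item[(S1)] $C_1$ is any function of $G$ and of independent randomness.
\item[(S2)] $w_t$ maximizes \eqref{wt} with the partition fixed at $C_t$.
\item[(S3)] $C_{t+1}$ is computed from $G_{w_t}$, $C_t$ and fresh randomness. The rule does not decrease the objective, is unaffected by rescaling $G_{w_t}$, and is equivariant in distribution under permutations of the observations.
\end{itemize}
Step (S1) includes exact K-means, K-means heuristics with any number of restarts, and spectral clustering, since $G$ determines all pairwise distances. Step (S3) includes exact maximization and Lloyd's iteration started at $C_t$.

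We use the following assumptions. Everything except $K$ and the mixing probabilities may vary with $n$.
\begin{itemize}
\item[(A1)] The rows are $X_i=\mu_{z_i}+\varepsilon_i$. The labels $z_i$ are i.i.d.\ on $K\ge2$ values with positive probabilities, and the $\varepsilon_i$ are independent $N(0,I_p)$ vectors. All means vanish outside a set $S$ of $r$ features. Their entries are at most $\delta$ in absolute value, and $\Delta=\max_k|\mu_k|$.
\item[(A1$'$)] The symmetric case of (A1): $K=2$, the $z_i$ are fair signs, and $\mu_{z_i}=z_i\mu$.
\item[(A2)] $n,p\to\infty$, $\log p=o(n)$, $T\le p$, and $\delta^2\log(eT)=o(\log p)$.
\item[(A3)] $p\ge n^{10}$, $r\le p^{2/3}$, and $T\le p^{1/20}$.
\end{itemize}
The last condition in (A2) holds if $\delta$ is bounded and $T=p^{o(1)}$, or if $\delta\to0$. The signal strength is measured by
\[
\lambda=\Delta^2\sqrt{n/p}.
\]

Let $f_k\in\{0,1\}^n$ indicate the observations with label $k$. We measure the association of a partition with the labels by
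\[
D(C)^2=\sum_k|\Pi_Cf_k|^2 .
\]
This is of order $n$ for the true partition and of order one for a partition independent of the labels. Under (A1$'$), let $\err(C)$ be the proportion of misclassified observations under the better matching of cells to labels. Then $|\Pi_Cz|^2=2D(C)^2$, and $D(C)=o_P(\sqrt n)$ implies $\err(C)\to1/2$ in probability.

\subsection{Failure below the threshold}

\begin{theorem}\label{t1}
Assume (A1)--(A3) and one of the following:
\begin{itemize}
\item[(a)] (A1$'$) holds and $\limsup\lambda<1$;
\item[(b)] $n\Delta^2/\sqrt p\to0$.
\end{itemize}
For every sequence $s\ge1$ and all rules (S1) and (S3),
\begin{equation}\label{fail}
\max_{t\le T}D(C_t)=O_P\big(\sqrt{\log(eT)}\big).
\end{equation}
Moreover, the following holds with probability tending to one. If $s\le n\log^2p$, no $w_t$ gives positive weight to any feature in $S$. If $s>n\log^2p$, then $C_t=C_1$ for all $t$.
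\end{theorem}

By a union bound, the conclusion holds simultaneously for any bounded number of runs. Choosing $s$ from a grid of bounded size, by the gap statistic or otherwise, therefore does not help. Part (b) allows any number of clusters and any arrangement of their means.

Failure is not confined to $p\ge n^{10}$. The next result applies in lower dimensions, though its condition on $\Delta$ is not sharp.

\begin{theorem}\label{t2}
Assume (A1$'$) and (A2), and put $q=\lceil\max(r,\,25n\Delta^4,\,n\log n)\rceil$. Suppose that $s\ge1$ and $Tq\,s(s+n)\le p^{1-\epsilon}$ for some fixed $\epsilon>0$. Then \eqref{fail} holds, and with probability tending to one no $w_t$ gives positive weight to any feature in $S$.
\end{theorem}

For fixed $r,\delta,s$ and $T$, the algorithm thus fails once $p\ge n^{2+\epsilon}$ for some $\epsilon>0$, however well separated the clusters are.

These failures are visible in the risk of Kim and Lim (2025). Their population objective is $\E[\|X_1\|_w^2-\min_{a\in A}\|X_1-a\|_w^2]$, where $\|x\|_w^2=\sum_jw_jx_j^2$ and $A$ has two points. Suppose that $|\mu_j|=\delta$ on $S$ and $s\le\sqrt r$. The weights $(s/r)\one_S$ and centers $\pm\mu$ attain at least $s\delta^2$. Weights that vanish on $S$ attain at most $\max_jw_j\le1$, because the between-cluster variance of two cells is at most the largest eigenvalue of the covariance. Their excess risk is therefore at least $s\delta^2-1$.

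\subsection{Recovery above the threshold}

\begin{theorem}\label{t3}
Assume (A1$'$) with $|\mu_j|=\delta$ for all $j\in S$. Suppose that $n,p\to\infty$, $n\delta^2/\log p\to\infty$, $s\delta^2\to\infty$ and $1\le s\le\sqrt r$.
\begin{itemize}
\item[(a)] Every global optimizer $(\hat w,\hat C)$ of \eqref{wt} satisfies $\err(\hat C)\to0$ and $s^{-1}\sum_{j\in S}\hat w_j\to1$ in probability.
\item[(b)] Assume also (A2), (A3) and $\lambda\to\lambda_0\in(1,\infty]$. Let $C_1$ be given by the signs of the leading eigenvector of $G$, and let (S3) be exact maximization. Then the conclusions of (a) hold for $(w_t,C_t)$, uniformly over $2\le t\le T$. If $\lambda_0>2$, the same is true when $C_1$ is the exact 2-means partition.
\end{itemize}
\end{theorem}

Theorems~\ref{t1} and~\ref{t3} together give the following comparison.

\begin{corollary}
Assume (A1$'$) with $r$ effects of size one. Let $r\to\infty$, $r\le p^{2/3}$, $p\ge n^{10}$, $\log p=o(n)$ and $2\le T=p^{o(1)}$. With $s=\sqrt r$, the global optimizer has $\err\to0$ in probability. For the algorithm,
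\begin{itemize}
\item if $\lim nr^2/p<1$, then $\err(C_T)\to1/2$ in probability for every $s$ and every start (S1);
\item if $\lim nr^2/p>1$, then $\err(C_T)\to0$ in probability with $s=\sqrt r$, the spectral start and exact clustering steps.
\end{itemize}
\end{corollary}

The gap in sample size can be exponential. Take $\delta=1$, $r=s^2=\lceil\log p\rceil$ and $T=p^{o(1)}$. The global optimizer succeeds whenever $n/\log p\to\infty$. By Theorem~\ref{t2}, the algorithm still fails at $n=p^{1/2-\epsilon}$.

\section{Discussion}\label{disc}

We close with two remarks, on the source of the failure and on what remains open.

First, the failure is not a matter of computational hardness. If $\delta=1$ and $\log p=o(n)$, the sample variances identify $S$ (see Azizyan et al., 2013). What Theorem~\ref{t1} shows is that the iteration cannot supply information that its start lacks. In this regime a useful start must look at individual features, and not only at the aggregate distances. A consistency theorem for the global optimizer therefore does not transfer to the output of the algorithm.

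Second, we have not proved a sharp threshold in every setting. The constant $1$ is sharp for the class of starts (S1). For the exact 2-means start alone, we prove failure for $\lambda<1$ and success for $\lambda>2$. The predictions of Javanmard et al.\ (2016) for synchronization suggest that $1$ is correct there too. The exponent $10$ in (A3) comes from Lemma~\ref{decouple} and has not been optimized. We do not know the threshold when $p$ is only slightly larger than $n$. Our results also leave out standardized columns and, for small $s$, runs longer than the stated bounds on $T$.

\section{Appendix: Proofs}

The letters $c$ and $L$ denote positive constants that depend only on $K$ and may change from line to line. ``With high probability'' (w.h.p.) means with probability tending to one. We use standard concentration inequalities, net arguments and singular value bounds as in Vershynin (2018). Since there are at most $K^n$ partitions, an estimate that fails with probability at most $Le^{-(1+\log K)n}$ holds w.h.p.\ for all of them.

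We first recall the form of the weight step. For a score vector $b$, let
\[
h(\theta)=|(b-\theta)_+|_1/|(b-\theta)_+|_2 .
\]
Differentiation and the Cauchy--Schwarz inequality show that $h$ is nonincreasing. Let the \emph{threshold} $\theta$ be the smallest nonnegative number with $h(\theta)\le s$. It exists because the scores are almost surely distinct. Every feasible $w$ satisfies
\[
\langle w,b\rangle\le\theta s+\langle w,(b-\theta)_+\rangle\le\theta s+|(b-\theta)_+|_2 .
\]
Thus the unique maximizer is $(b-\theta)_+/|(b-\theta)_+|_2$. The same argument applies to any $\theta>0$ with $h(\theta)=s$. In particular, adding features whose scores do not exceed a positive threshold leaves the solution unchanged.

\subsection{Preliminary lemmas}

The first two lemmas concern the algorithm run on pure noise. Put $m=L_0s(s+n)$, where $L_0$ is a sufficiently large constant.

\begin{lemma}\label{thr}
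Let $N$ be an $n\times q$ standard Gaussian matrix with $m/q\to0$. Define $\theta_0$ by $q\,\Pp(\chi^2_{K-1}>\theta_0)=m$. W.h.p., for every partition, the weight step on $N$ has threshold greater than $\theta_0$ and at most $2m$ positive weights.
\end{lemma}

\begin{proof}
For a fixed partition the scores are independent $\chi^2_{K-1}$ variables. Except with probability $2e^{-m/8}$, between $m/2$ and $2m$ of them exceed $\theta_0$. Condition on which ones do.

The hazard rate of $\chi^2_{K-1}$ tends to $1/2$, and $\theta_0\to\infty$. Each overshoot therefore lies stochastically between a standard exponential variable and $2\chi_2^2$. The lower comparison gives $|(b-\theta_0)_+|_1\ge cm$, except with probability $e^{-cm}$. The upper comparison bounds $|(b-\theta_0)_+|_2$ stochastically by $L|g|_4^2$, where $g$ is standard Gaussian of dimension at most $4m$.

The norm $|g|_4$ is $1$-Lipschitz and has mean at most $(12m)^{1/4}$. Hence $|(b-\theta_0)_+|_2\le L(\sqrt m+n)$, except with probability $e^{-(1+\log K)n}$. So, w.h.p.\ and for all partitions,
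\[
h(\theta_0)\ge \frac{cm}{\sqrt m+n}>s
\]
when $L_0$ is large. Both claims follow because $h$ is nonincreasing.
\end{proof}

For $q\le p$, the chi-square tail gives
\begin{equation}\label{theta0}
e^{\theta_0/2}=(q/m)\,p^{o(1)} .
\end{equation}

The next lemma is the main step. Call an $n\times n$ matrix $\Gamma$ \emph{typical} if $\|\Gamma/q-I\|\le\eta:=3\sqrt{n/q}$. The matrix $NN^\top$ is typical w.h.p.

\begin{lemma}[Decoupling]\label{decouple}
Assume (A2), (A3) and $s\le n\log^2p$, and let $q=p-r$. Run (S2) and (S3) on $N$ from a fixed partition $C_1$. The conditional law of $(C_2,\dots,C_T)$ given $NN^\top=\Gamma'$ is within $o(1)$ of its unconditional law in total variation. This holds uniformly over $C_1$ and over typical $\Gamma'$.
\end{lemma}

\begin{proof}
Fix the auxiliary randomness of (S3). Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{thr} holds and every column of $N$ has squared norm at most $2n$. It holds w.h.p., since $\log p=o(n)$.

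Let $U$ be the set of features that ever receive positive weight. On $\mathcal E$ we have $M:=|U|\le2Tm$, and (A3) gives
\begin{equation}\label{small}
n^2M/\sqrt q\le p^{-1/20+o(1)} .
\end{equation}

\emph{Coordinates.} For a fixed set $U$ of size $M$, let $A$ be the submatrix of $N$ with columns in $U$. Given $NN^\top=\Gamma$, the other columns form the matrix $(\Gamma-AA^\top)^{1/2}O$. Here $O$ is uniform among $n\times(q-M)$ matrices with orthonormal rows, and is independent of $A$. By the Wishart density formula, $A$ has conditional density
\[
f_\Gamma(A)=c_{n,q,M}(\det\Gamma)^{-M/2}\det(I-\Gamma^{-1}AA^\top)^{(q-M-n-1)/2}.
\]

Let $\Gamma$ and $\Gamma'$ be typical, and put $\tau=L_1\sqrt n\,\eta$ for a large constant $L_1$. Take $N\in\mathcal E$ with Gram matrix $\Gamma$, selected set $U$ and coordinates $(A,O)$. Map it to the matrix $N'$ with Gram matrix $\Gamma'$ and coordinates $((1+\tau)A,O)$.

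\emph{The map preserves the run.} The columns outside $U$ are multiplied by
\[
B=\big(\Gamma'-(1+\tau)^2AA^\top\big)^{1/2}(\Gamma-AA^\top)^{-1/2}.
\]
Since $\tr AA^\top\le2nM=o(q\eta)$, we have $\|B-I\|\le L\eta$. Let $\theta_t>\theta_0\ge1$ be the thresholds of the run on $N$. A column $x$ outside $U$ satisfies
\[
|\Pi_{C_t}Bx|\le\sqrt{\theta_t}+L\eta\sqrt{2n}\le(1+\tau)\sqrt{\theta_t}.
\]
The scores inside $U$ are multiplied by exactly $(1+\tau)^2$. Hence the threshold $(1+\tau)^2\theta_t$ gives the same weights on $N'$ as $\theta_t$ gives on $N$, and $G_{w_t}$ is only rescaled. By induction the two runs have the same partitions and the same set $U$. In particular, images arising from different sets $U$ are disjoint.

\emph{The map nearly preserves measure.} For $H\succeq0$ with $\tr H\le1/2$, we have $\log\det(I-H)=-\tr H+O((\tr H)^2)$. Together with \eqref{small}, this gives
\[
\Big|\log\frac{f_{\Gamma'}((1+\tau)A)}{f_\Gamma(A)}\Big|\le L\Big((\eta+\tau)nM+\frac{n^2M^2}q\Big)=o(1).
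\]
The Jacobian $(1+\tau)^{nM}$ is at least one. Change variables and sum over $U$. For every set $\mathcal H$ of partition sequences, we obtain
\[
\Pp(\text{run}\in\mathcal H\mid\Gamma')\ge(1-o(1))\,\Pp(\text{run}\in\mathcal H,\ \mathcal E\mid\Gamma).
\]
Now integrate over typical $\Gamma$ and over the auxiliary randomness. The result is $\Pp(\text{run}\in\mathcal H\mid\Gamma')\ge\Pp(\text{run}\in\mathcal H)-o(1)$, uniformly in $\mathcal H$, $C_1$ and $\Gamma'$.
\end{proof}

We next bound the scores of partitions that are computed from a Gram matrix. Under (A1), let $Z$ be the matrix with orthonormal columns $f_k/|f_k|$. Under (A1$'$) we may instead take $Z=z/\sqrt n$. In both cases the columns of the signal matrix $V=\E[X\mid z]$ lie in the range of $Z$.

\begin{lemma}\label{scores}
Assume (A1) and (A2). Let $R\supseteq S$ be a fixed set of $q$ features, with $q\to\infty$. Let $X_R$ be the corresponding submatrix and $G_R=X_RX_R^\top$. Let $C_1,\dots,C_T$ be functions of $G_R$ and of randomness independent of $(z,X_R)$. Suppose that
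\[
\|G_R/q-I\|=o_P(1),\qquad \max_t\|Z^\top G_R\Pi_{C_t}\|/q=O_P\big(\sqrt{\log(eT)/n}\big).
\]
Then, for every fixed $J\subseteq R$ and $\epsilon>0$, w.h.p.
\[
\sum_{t\le T}\sum_{j\in J}e^{b_j(C_t)/2}\le|J|\,T\,p^{\epsilon}.
\]
\end{lemma}

\begin{proof}
Put $a=Z^\top X_R$, with columns $a_j$. Project the rows of $X_R$ onto the row space of $a$. This gives
\[
x_j=G_RZ(Z^\top G_RZ)^{-1}a_j+e_j ,
\]
where $e_j$ is the $j$th column of the residual. We have $\max_j|a_j|\le\delta\sqrt n+O_P(\sqrt{\log p})$. After applying $\Pi_{C_t}$, the first term therefore has norm
\[
O_P\Big(\delta\sqrt{\log(eT)}+\sqrt{\log p\,\log(eT)/n}\Big)=o_P\big(\sqrt{\log p}\big),
\]
uniformly in $j$ and $t$.

Given $z$, the matrix $(I-ZZ^\top)X_R$ is centered Gaussian and independent of $a$. Its law is invariant under rotations of $\mathbb R^q$. Rotations that fix the row space of $a$ also preserve $G_R$.

Condition on $z$, $a$, $G_R$ and the partitions. For a unit vector $u$, the vector $(u^\top e_j)_{j\in R}$ is then uniform on a sphere in a subspace of dimension at least $q-K$. Its squared radius is at most $\|G_R\|$. Fix a small $\gamma>0$. The spherical tail bound, with a net in the $(K-1)$-dimensional range of $\Pi_{C_t}$, shows that w.h.p.\ the conditional law satisfies
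\[
\Pp(|\Pi_{C_t}e_j|>x)\le L_\gamma e^{-(1-\gamma)x^2/2}\qquad(x>0).
\]
So w.h.p.\ all these norms are at most $3\sqrt{\log p}$, and
\[
b_j(C_t)/2\le(1-2\gamma)|\Pi_{C_t}e_j|^2/2+10\gamma\log p .
\]
The exponential of the first term on the right has bounded conditional mean. Markov's inequality with $\gamma=\epsilon/20$ finishes the proof.
\end{proof}

Let $W$ denote a symmetric Gaussian matrix whose entries on and above the diagonal are independent, with variance $1$ off the diagonal and $2$ on it. We use two published results.
\begin{itemize}
\item[(F1)] If $N$ is an $n\times q$ standard Gaussian matrix and $q/n^3\to\infty$, the total variation distance between $NN^\top$ and $qI+\sqrt q\,W$ tends to zero (Jiang and Li, 2015; Bubeck et al., 2016).
\item[(F2)] Fix $\beta<1$. Let $\langle\cdot\rangle$ denote expectation under the measure on $\{\pm1\}^n$ proportional to $\exp(\beta n^{-1/2}\sum_{i<l}W_{il}\sigma_i\sigma_l)$. Then $\E\|\langle\sigma\sigma^\top\rangle\|$ is bounded in $n$ (El Alaoui and Gaitonde, 2024).
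\end{itemize}

\begin{lemma}\label{start}
Assume (A1)--(A3). The pair $(z,G)$ is within $o(1)$ in total variation of
\[
\big(z,\ pI+VV^\top+\sqrt{p-r}\,W\big),
\]
where $W$ is independent of $z$. Under (a) or (b) of Theorem~\ref{t1}, we also have $\|G/p-I\|=O_P(\sqrt{n/p})$ and $D(C_1)=O_P(1)$.
\end{lemma}

\begin{proof}
Write $X_SX_S^\top=VV^\top+rI+\Xi$. A second moment calculation gives $\E\|\Xi\|_F^2\le Ln^2(r+\Delta^2)$, which is $o(p)$ because $\Delta^2\le r\delta^2$. Apply (F1) to the features outside $S$. Shifting $\sqrt{p-r}\,W$ by $\Xi$ changes its law by at most $L\|\Xi\|_F/\sqrt p$ in total variation. This proves the first claim. The norm bound follows from $\|W\|=O_P(\sqrt n)$ and $\|VV^\top\|\le n\Delta^2=\lambda\sqrt{np}$.

Under (b), $\|VV^\top\|_F=o(\sqrt p)$, so this shift can be removed as well. Then $C_1$ is independent of $z$, and $\E D(C_1)^2\le K-1$.

Under (a), fix $\beta$ with $\limsup\lambda<\beta<1$. By the first claim, we may suppose that $C_1$ is computed from $W+\lambda'zz^\top/\sqrt n$, where $\lambda'=\Delta^2\sqrt{n/(p-r)}\le\beta$. This matrix can be simulated from
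\[
Y=W+\beta zz^\top/\sqrt n
\]
by rescaling and adding independent noise. So we may suppose that $C_1$ is computed from $Y$.

The posterior law of $z$ given $Y$ is the measure in (F2), with $Y$ in place of $W$. Since $\Pi_{C_1}$ has rank one,
\[
\E\big[|\Pi_{C_1}z|^2\mid Y\big]\le\|\langle\sigma\sigma^\top\rangle_Y\| .
\]
The likelihood ratio of $Y$ with respect to $W$ has second moment
\[
\E\exp\big(\beta^2(z^\top z')^2/(2n)\big)\le(1-\beta^2)^{-1/2},
\]
where $z'$ is an independent copy of $z$. By (F2) and Cauchy--Schwarz, $\|\langle\sigma\sigma^\top\rangle_Y\|=O_P(1)$. Hence $D(C_1)=O_P(1)$.
\end{proof}

\subsection{Proofs of failure}

\begin{proof}[Proof of Theorem~\ref{t1} for $s\le n\log^2p$]
Let $N=X_{S^c}$. Define the \emph{reduced run} by starting from the actual partition $C_1$ and applying (S2) and (S3) to $N$ alone. Define the \emph{fresh run} in the same way, with an independent copy of $N$.

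Given $(z,X_S,NN^\top,C_1)$, the matrix $N$ has its conditional law given $NN^\top$. Lemma~\ref{decouple} therefore shows that the two runs have the same law up to $o(1)$, jointly with $(z,X_S)$. We analyze the fresh run $(\widetilde C_t)$, whose partitions are functions of $G$ and of independent randomness.

By equivariance, the law of $\widetilde C_t$ given $(z,C_1)$ is invariant under permutations within the cells of $C_1$. Put $g_k=(I-P_{C_1})f_k$. Then
\[
|\Pi_{\widetilde C_t}f_k|\le|\Pi_{C_1}f_k|+|P_{\widetilde C_t}g_k| .
\]
On each cell of $C_1$, the vector $g_k$ has mean zero and range at most one. Apply a uniform permutation within those cells. By Hoeffding's inequality for sampling without replacement, $|I|^{-1/2}\sum_{i\in I}g_{ki}$ is sub-Gaussian with variance proxy $1/4$ for each cell $I$ of $\widetilde C_t$. A union bound and Lemma~\ref{start} give
\[
\max_tD(\widetilde C_t)=O_P\big(\sqrt{\log(eT)}\big).
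\]

It follows that
\[
\max_t\frac{\|Z^\top G\Pi_{\widetilde C_t}\|}p\le\frac{\max_tD(\widetilde C_t)}{\min_k|f_k|}+\|G/p-I\|=O_P\big(\sqrt{\log(eT)/n}\big).
\]
Apply Lemma~\ref{scores} with $R$ the set of all features and $J=S$. Since $rT\le p^{43/60}$, w.h.p.
\[
\max_{t\le T,\,j\in S}e^{b_j(\widetilde C_t)/2}\le p^{3/4}.
\]
On the other hand, $m\le p^{1/5+o(1)}$, so \eqref{theta0} gives $e^{\theta_0/2}\ge p^{4/5-o(1)}$. Thus all scores in $S$ stay below $\theta_0$.

This conclusion and the bound on $D$ both transfer to the reduced run. By Lemma~\ref{thr}, the thresholds of that run exceed $\theta_0$. Restoring the features in $S$ therefore changes no weight step. By induction, the actual run equals the reduced run w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1} for $s>n\log^2p$]
Write $C=C_1$, $\Pi=\Pi_C$, $Q=I-P_C$ and $b_j=b_j(C)$. Let $\theta$ be the threshold and put $y_j=(b_j-\theta)_+$. It suffices to show that w.h.p.\ $C$ is the unique maximizer of $C'\mapsto\tr(\Pi_{C'}G_y)$. Step (S3) must then return $C$, and the same step repeats forever.

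\emph{Step 1: the weights.} We claim that w.h.p.
\begin{gather}
\max_jb_j\le3\log p,\qquad \sum_{j\in S}y_j\le p^{-1/4}|y|_1,\qquad |y|_1\ge n\log^2p\;|y|_2,\label{w1}\\
\sum_{j\notin S}y_j\Big(\frac{b_j}{K-1}-1\Big)\ge c|y|_1 .\label{w2}
\end{gather}
By Lemma~\ref{start}, Lemma~\ref{scores} applies to the single partition $C$. It gives the first bound in \eqref{w1}, and also $\sum_{j\in S}e^{b_j/2}\le rp^{1/50}$.

If $\theta>\frac32\log p$, the latter bound forces $y_j=0$ on $S$. Suppose that $\theta\le\frac32\log p$. For each integer $0\le l\le\frac32\log p+2$ and each fixed partition, the expected number of scores outside $S$ that exceed $l$ is at least $p^{1-o(1)}e^{-l/2}$. This is much larger than $n$. So w.h.p.\ at least half that many scores exceed $l$, for all such $l$ and all partitions. Taking $l=\lceil\theta\rceil+1$ gives
\[
|y|_1\ge p^{1-o(1)}e^{-\theta/2}.
\]
Since $y_j\le2e^{(b_j-\theta)/2}$, the second bound in \eqref{w1} follows.

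For the third, $|y|_1/|y|_2=s$ if $\theta>0$. If $\theta=0$, then $|y|_1^2/|y|_2^2\ge|y|_1/(3\log p)\ge p^{1-o(1)}$.

If $\theta\ge2(K-1)$, then \eqref{w2} follows from \eqref{w1}. For $0\le\theta\le2(K-1)$, put
\[
\varphi_\theta(b)=(b-\theta)_+\Big(\frac b{K-1}-1\Big).
\]
The mean of $\varphi_\theta(\chi^2_{K-1})$ is a covariance of two increasing functions, and it is bounded below by a positive constant on this range of $\theta$. Truncating $b$ at a large constant lowers $\varphi_\theta$, makes it bounded and Lipschitz in $\theta$, and keeps the mean bounded below. Hoeffding's inequality on a finite grid of $\theta$ then gives $\sum_{j\notin S}\varphi_\theta(b_j)\ge cp$ w.h.p., for all partitions and all such $\theta$. Finally, $|y|_1\le\tr(\Pi G)\le2Kp$. This proves \eqref{w2}.

\emph{Step 2: the weighted noise.} Let $H=\sum_{j\notin S}y_jx_jx_j^\top$. For a fixed partition, condition on $X_S$ and on all scores, which determine $y$. For $j\notin S$, the directions of the $\Pi x_j$ are independent and uniform. The $Qx_j$ are independent of them and standard Gaussian in the range of $Q$. Hoeffding's inequality, Gaussian concentration and Bernstein's inequality, each combined with a net, give respectively
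\begin{align*}
\Big\|\Pi H\Pi-\frac{\sum_{j\notin S}y_jb_j}{K-1}\Pi\Big\|&\le L\Big(n\sum_jy_j^2b_j^2\Big)^{1/2},\\
\|QH\Pi\|&\le L\Big(n\sum_jy_j^2b_j\Big)^{1/2},\\
\|QHQ\|&\le\sum_{j\notin S}y_j+Ln|y|_2 .
\end{align*}
For large $L$ these fail with probability at most $e^{-(1+\log K)n}$. They therefore hold w.h.p.\ for all partitions, including $C$.

By \eqref{w1} and \eqref{w2}, the least eigenvalue of $\Pi H\Pi$ on the range of $\Pi$ exceeds $\|QHQ\|$ by at least $c|y|_1$. Also $\|QH\Pi\|_F=o(|y|_1/\sqrt n)$. Since $\max_j|x_j|^2\le Ln(1+\delta^2)$ w.h.p.,
\[
\|G_y-H\|_F\le Ln(1+\delta^2)p^{-1/4}|y|_1=o(|y|_1/\sqrt n).
\]

\emph{Step 3: other partitions.} Let $C'\ne C$ and $\Pi'=\Pi_{C'}$, and put $d=\tr(Q\Pi')$. Then
\[
d=\tr(\Pi-\Pi\Pi'\Pi)=\|\Pi'Q\|_F^2=\tfrac12\|\Pi-\Pi'\|_F^2 .
\]
Let $n_k$ and $n_l'$ be the cell sizes of $C$ and $C'$, and let $n_{kl}$ be the sizes of the intersections. Some cell of $C$ is split by $C'$, so
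\[
d=\sum_{k,l}\frac{n_{kl}}{n_l'}\Big(1-\frac{n_{kl}}{n_k}\Big)\ge\frac1{2n}.
\]
Expand $H$ into its blocks and use Step 2. Uniformly in $C'$,
\[
\tr\big((\Pi-\Pi')G_y\big)\ge c|y|_1d-o\big(|y|_1/\sqrt n\big)\sqrt d>0 .
\]
Thus $C_t=C_1$ for all $t$, and \eqref{fail} follows from Lemma~\ref{start}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Fix a set $R\supseteq S$ of $q$ features. This time the reduced run starts from $C_1$ and uses only the features outside $R$. Its partitions are functions of $G_R$ and of randomness independent of $(z,X_R)$. We claim that any $2T$ unit vectors $u_l$ with this property satisfy
\begin{equation}\label{subg}
\max_l|z^\top u_l|=O_P\big(\sqrt{\log(eT)}\big).
\end{equation}

The law of $(z,G_R)$ depends on $\mu$ only through $|\mu|$. Replace $\mu$ by $\mu'\sim N(0,\Delta^2I_q/q)$. This changes the law in total variation by at most
\[
\sqrt n\,\E\big||\mu'|-\Delta\big|\le L\sqrt{n\Delta^2/q}.
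\]
The bound tends to zero, since $(n\Delta^2/q)^2\le n/(25q)$. After the replacement, the columns are independent $N(0,I+\Delta^2zz^\top/q)$ vectors given $z$. The posterior law of $z$ is therefore proportional to $\exp(\gamma z^\top G_Rz/2)$, where $\gamma=\Delta^2/(q+n\Delta^2)$.

W.h.p., the spectrum of $G_R$ lies in an interval of length $(1+o(1))(4\sqrt{nq}+n\Delta^2)$. Multiplied by $\gamma$, this length is at most $4/5+1/25+o(1)$. Subtracting a multiple of the identity, we may write the posterior as proportional to $\exp(z^\top Jz/2)$ with $0\prec J\preceq\frac9{10}I$.

We now use the decomposition of Bauerschmidt and Bodineau (2019). Draw $v\sim N(Jz,J)$ given $z$. Given $v$, the $z_i$ are independent with means $\tanh v_i$. The density of $v$ is proportional to $e^{-v^\top J^{-1}v/2}\prod_i\cosh v_i$. It is even and strongly log-concave with constant $1/9$. Hoeffding's lemma and concentration of the odd, $1$-Lipschitz function $u^\top\tanh v$ give
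\[
\E\big[e^{x\,u^\top z}\mid G_R\big]\le e^{5x^2}
\]
for every unit vector $u$ and real $x$. This proves \eqref{subg}.

Let $u_t$ be a unit vector spanning the range of $\Pi_{C_t}$ in the reduced run. Apply \eqref{subg} to the vectors $u_t$ and $G_Ru_t/|G_Ru_t|$. The first family gives \eqref{fail} for the reduced run. The second, together with $\|G_R/q-I\|=o_P(1)$, verifies the hypotheses of Lemma~\ref{scores} with $Z=z/\sqrt n$. Hence w.h.p.
\[
\max_{t\le T,\,j\in R}e^{b_j(C_t)/2}\le qTp^{\epsilon/2}\le L_0\,p^{1-\epsilon/2}/m .
\]
Apply Lemma~\ref{thr} and \eqref{theta0} to the $p-q$ features outside $R$. They show that all these scores lie below the thresholds of the reduced run. The actual run therefore equals the reduced run w.h.p.
\end{proof}

\subsection{Proof of recovery}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $u_C$ be a unit vector spanning the range of $\Pi_C$, and put $\rho(C)=|z^\top u_C|/\sqrt n$. If $\rho(C)\to1$ then $\err(C)\to0$. Indeed, each sign disagreement contributes at least $1/n$ to $|u_C\mp z/\sqrt n|^2$. The true partition has $\rho=1-o_P(1)$.

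Let $\xi_j=x_j-\mu_jz$. A standard normal variable $g$ satisfies
\[
\E\exp\big((g^2-4\log p)_+/4\big)\le1+\sqrt2/p .
\]
By Chernoff's bound and a union bound over partitions, w.h.p.\ $\sum_j((\xi_j^\top u_C)^2-4\log p)_+\le8n$ for all $C$. For all feasible $w$ and all $C$, it follows that
\[
\sum_jw_j(\xi_j^\top u_C)^2\le4s\log p+8n=o(ns\delta^2).
\]
Put $\pi(w)=s^{-1}\sum_{j\in S}w_j\le1$. Minkowski's inequality now gives, uniformly in $w$ and $C$,
\begin{equation}\label{unif}
\Big(\frac{\sum_jw_jb_j(C)}{ns\delta^2}\Big)^{1/2}=\rho(C)\sqrt{\pi(w)}+o_P(1).
\end{equation}
The weights $(s/r)\one_S$ are feasible and have $\pi=1$. A global optimizer must therefore have $\rho\to1$ and $\pi\to1$. This proves (a).

For (b), suppose that w.h.p.\ $\rho(C_1)$ is bounded below by a positive constant. By \eqref{unif}, the weight step gives $\pi(w_1)\to1$, and the exact clustering step then gives $\rho(C_2)\to1$. The objective never decreases, so \eqref{unif} gives the conclusion for all $t\ge2$ at once.

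It remains to bound $\rho(C_1)$ from below. By Lemma~\ref{start}, we may replace $G$ by $Y=W+\lambda'zz^\top/\sqrt n$, where $\lambda'\to\lambda_0$.

The leading eigenvector of $Y$ has squared inner product with $z/\sqrt n$ tending to $1-\lambda_0^{-2}>0$ (Benaych-Georges and Nadakuditi, 2011). For $\lambda_0=\infty$ this follows directly from $\|W\|=O_P(\sqrt n)$. The component of the eigenvector orthogonal to $z$ has a uniformly distributed direction. Its signs therefore agree with those of $\pm z$ on a proportion tending to $\Phi(\sqrt{\lambda_0^2-1})>1/2$, where $\Phi$ is the standard normal distribution function. Since $\one^\top z=o_P(n)$, this bounds $\rho(C_1)$ from below.

The exact 2-means partition maximizes $u_C^\top Yu_C$. At the true partition this quantity equals $\lambda'\sqrt n(1-o_P(1))$. At any partition it is at most $\sqrt n\,(2+o_P(1)+\lambda'\rho(C)^2)$. Hence $\rho(C_1)^2\ge1-2/\lambda_0-o_P(1)$, which suffices when $\lambda_0>2$.
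\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Azizyan, M., Singh, A., and Wasserman, L. (2013). Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. \emph{NeurIPS}.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory}, 64.
\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 276.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227.
\item Bubeck, S., Ding, J., Eldan, R., and R\'acz, M. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 49.
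\item Celentano, M., Montanari, A., and Wu, Y. (2020). The estimation error of general first order methods. \emph{COLT}.
\item Chang, X., Wang, Y., Li, R., and Xu, Z. (2018). Sparse K-means with $\ell_\infty/\ell_0$ penalty for high-dimensional data clustering. \emph{Statist. Sinica}, 28.
\item El Alaoui, A. and Gaitonde, J. (2024). Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. \emph{Electron. Commun. Probab.}, 29.
\item Javanmard, A., Montanari, A., and Ricci-Tersenghi, F. (2016). Phase transitions in semidefinite relaxations. \emph{PNAS}, 113.
\item Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.}, 28.
\item Jin, J., Ke, Z. T., and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.}, 45.
\item Kim, J. and Lim, J. (2025). Strong consistency of sparse K-means clustering. arXiv:2501.09983.
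\item Lesieur, T., Krzakala, F., and Zdeborov\'a, L. (2015). Phase transitions in sparse PCA. \emph{ISIT}.
\item L\"offler, M., Wein, A. S., and Bandeira, A. S. (2022). Computationally efficient sparse clustering. \emph{Inf. Inference}, 11.
\item Silva-S\'anchez, D. and Lederman, R. R. (2025). An observation on Lloyd's k-means algorithm in high dimensions. arXiv preprint.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Witten, D. M. and Tibshirani, R. (2010). A framework for feature selection in clustering. \emph{J. Amer. Statist. Assoc.}, 105.
\item Zhang, Z., Lange, K., and Xu, J. (2020). Simple and scalable sparse k-means clustering via feature ranking. \emph{NeurIPS}.
\end{list}

\end{document}
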